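# Optimal Mistake Bounds for Maximum Entropy Discrimination without Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Long and Wu proved that on-line maximum entropy discrimination makes at most $\frac{\ln n}{2\gamma^2}$ mistakes if some weighted vote of $n$ base classifiers has margin $\gamma$ on every trial. We drop this assumption and find the optimal bound at every level of noise. Suppose only that some vote has total hinge loss at most $K$ at margin $\gamma$. We give a polynomial-time algorithm whose expected number of mistakes is at most
$$\tfrac12\Big(K+\tfrac B2+\sqrt{BK+B^2/4}\Big),\qquad B=(1+o(1))\frac{\ln(n\gamma^2)}{2\gamma^2},$$
as $n\gamma^2\to\infty$. For a slightly sharper form of this bound, the excess over $K/2$ is optimal to within a factor $1+o(1)$, uniformly in $K$ and $\gamma$. The algorithm averages over a log-concave family of perturbed maximum entropy problems.

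## 1 Introduction

We study how to combine $n$ base classifiers on-line when no combination of them is perfect. On trial $t$, the learner sees their predictions $\mathbf x_t\in\{0,1\}^n$, guesses a label, and is then told the true label $y_t\in\{0,1\}$. The sequence of examples is arbitrary.

Long and Wu [16] analyzed an algorithm of Jaakkola, Meila and Jebara [14], which votes with the weights of largest entropy among those having margin $\gamma$ on all past examples. They proved a bound of $\frac{\ln n}{2\gamma^2}$ mistakes, provided that one weight vector has margin $\gamma$ throughout. Littlestone [15] had obtained this bound for Weighted Majority. When the best vote has hinge loss $K$, the known analyses of multiplicative updates (see [2, 10]) give $K+O(\sqrt{K\ln n}/\gamma+(\ln n)/\gamma^2)$ mistakes.

We determine the best possible bound for every $K$. Let $\delta(u)\ge2u^2$ be the relative entropy between a coin of bias $1/2+u$ and a fair coin, and let $T>K$ solve
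$$T\,\delta\big(\gamma(1-K/T)\big)=\ln(n\gamma^2).$$
We show that the minimax expected number of mistakes is $\frac12\big(K+(1+o(1))(T-K)\big)$ as $n\gamma^2\to\infty$, and that it is attained in polynomial time. A deterministic prediction rule achieves twice this bound, and so does a single weighted vote.

The usual analysis of multiplicative updates leads to the same equation with $\ln n$ on the right. Thus $\ln n$ is not the correct complexity term, even in the $\sqrt K$ term that dominates on long noisy sequences. At $\gamma=n^{-1/2}$, our upper bound reduces the excess from $O(\sqrt{Kn\log n}+n\log n)$ to $O(\sqrt{Kn}+n)$. For separable data we also prove the explicit bound $(2+\ln(e+4n\gamma^2))/\delta(\gamma)$, and extend it to the general thresholds of [16].

Cutting-plane methods [18, 23] make $O(n\log(1/\gamma))$ mistakes on separable data. Bullins, Guzmán, Martínez-Rubio and Molina [5] estimated sequential fat-shattering dimensions of $\ell_p$ balls up to logarithmic factors, by covering them with smaller balls. Such covers lead to exponential-time algorithms. Martínez-Rubio and Guzmán [19] obtained efficient optimization methods by separating large from small coordinates and averaging perturbed minimizers, again up to logarithmic factors. Gerchinovitz and Yu [11] found a related saving in the logarithm for the square loss, and Foster et al. [9] used log-concave sampling for the logistic loss. The order $\ln(n\gamma^2)/\gamma^2$ appears in the work of Mendelson, Pajor and Rudelson [20] on shattering by random polytopes. Our lower bound sharpens this using $\varepsilon$-nets in the manner of Naszódi [22], and adapts the repetition of examples in [3]. Our potential is an entropic variant of the Wills functional, whose role in sequential prediction was studied by Mourtada [21]. Saving a factor of two by randomizing is familiar from [6].

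The idea of the upper bound is as follows. A weight vector has at most $k$ coordinates larger than $1/k$. When $k$ is a little below $1/\gamma^2$, these can be learned more cheaply by a volume argument than by an entropy argument. We therefore flatten the entropy above $1/k$, which shrinks its range from $\ln n$ to about $\ln(n/k)$. A quadratic penalty restores the lost curvature, and with it the Pythagorean inequality used in [16]. Integrating over the center of that penalty costs little, and the integrand is log-concave, so the large coordinates never have to be guessed.

## 2 Preliminaries

Let $\mathcal P$ be the set of probability distributions on $\{1,\dots,n\}$. We write $a_+=\max\{a,0\}$ and use $\|\cdot\|$ for the Euclidean norm. All implied constants are absolute.

### 2.1 Margins

Fix $0<\gamma<1/2$. The *margin* of $\mathbf p\in\mathcal P$ on $(\mathbf x,y)$ is $(2y-1)(\mathbf p\cdot\mathbf x-1/2)$. Its *hinge loss* is
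$$\ell(\mathbf p;\mathbf x,y)=\big(1-(2y-1)(\mathbf p\cdot\mathbf x-1/2)/\gamma\big)_+.$$
A sequence of any length is *$K$-separable* if some $\mathbf p^*$ has total hinge loss at most $K$ on it. The hypothesis of [16] is the case $K=0$.

### 2.2 Entropy and relative entropy

We write $H$ for entropy, $D$ for relative entropy, and $d(a\|b)$ for the relative entropy between coins of biases $a$ and $b$. We use the standard facts [7] that $D(\mathbf p\|\mathbf q)\ge d(\mathbf p\cdot\mathbf x\|\mathbf q\cdot\mathbf x)$, that $d(a\|b)\ge2(a-b)^2$, and that
$$\max_{0\le m\le1}\big[(1-m)c_0+mc_1-d(m\|q)\big]=\ln\big((1-q)e^{c_0}+qe^{c_1}\big).\tag1$$

Let $\delta(u)=d(1/2+u\|1/2)$. Then $2u^2\le\delta(u)\le4u^2$ and $\delta(u)=2u^2(1+O(u^2))$. Also $\delta(u)=\max_\eta(2\eta u-\ln\cosh\eta)$, with the maximum at $\tanh\eta=2u$.

For $A>0$, let $T_A$ be the unique $T>K$ such that
$$T\delta(u)=A,\qquad\text{where }u=\gamma(1-K/T),\tag2$$
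and let $R_A=T_A-K$. Both $T_A$ and $u$ increase with $A$. Since $R_A/A=u/(\gamma\delta(u))$ decreases with $u$,
$$R_A\ge A/\delta(\gamma),\qquad R_A\le R_{A'}\le(A'/A)R_A\quad\text{for }A\le A'.\tag3$$
From $\delta(u)\ge2u^2$ we get
$$R_A\le B/2+\sqrt{BK+B^2/4},\qquad B=A/(2\gamma^2),\tag4$$
with equality up to a factor $1+O(\gamma^2)$.

### 2.3 Smoothed information geometry

Fix a real $k>0$. For $m\ge 0$, let $g(m)=(1+m)\ln(1+m)-m\ln m$, the Bose–Einstein entropy. It is nonnegative and concave, and satisfies
$$g'(m)=\ln(1+1/m),\qquad\sup_m\,(g(m)-cm)=-\ln(1-e^{-c})\quad(c>0).$$

A *penalty* is a convex, lower semicontinuous function $F:\mathcal P\to[0,\infty]$. For $\mathbf s\in\mathbb R^n$, define
$$f(\mathbf p,\mathbf s)=\tfrac12\|k\mathbf p-\mathbf s\|^2-\sum_ig(kp_i)+kF(\mathbf p),\qquad V_F(\mathbf s)=\min_{\mathbf p\in\mathcal P}f(\mathbf p,\mathbf s),$$
$$W(F)=(2\pi)^{-n/2}\int e^{-V_F(\mathbf s)}\,d\mathbf s.$$
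Unless $F\equiv\infty$, the minimizer $\mathbf p_F(\mathbf s)$ is unique, and we let $\mu_F$ be the distribution with density proportional to $e^{-V_F}$. Because $f$ is jointly convex, $V_F$ is convex.

**Lemma 1** *Let $C_k=2+\ln(e+n/k)$. Then $W(0)\le e^{kC_k}$, and $W(F)\ge e^{-kF(\mathbf p)}$ for every $\mathbf p\in\mathcal P$.*

**Proof**: For the second claim, integrate $e^{-f(\mathbf p,\mathbf s)}$ over $\mathbf s$.

For the first, let $\lambda=1+\ln(e+n/k)>2$ and $\psi(m)=g(m)-\lambda m$. Since $\sum_ikp_i=k$, we have $W(0)\le e^{\lambda k}I^n$, where
$$I=\frac1{\sqrt{2\pi}}\int\exp\Big(\max_{m\ge0}\big[\psi(m)-(m-s)^2/2\big]\Big)\,ds.$$
At the maximizing $m$, put $v=\psi'(m)=m-s$. Then $m/(1+m)=e^{-\lambda-v}$ and $|ds/dv|=1+m(1+m)$, so
$$I=\frac1{\sqrt{2\pi}}\int_{-\lambda}^\infty e^{\psi(m)-v^2/2}\big(1+m(1+m)\big)\,dv.$$
Now $m(1+m)=(1+m)^2e^{-\lambda-v}\le e^{2m-\lambda-v}$. Bounding $\psi(m)$ and $\psi(m)+2m$ by their suprema gives
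$$I\le\frac1{1-e^{-\lambda}}+\frac{e^{1/2-\lambda}}{1-e^{2-\lambda}}\le1+\frac e{e^\lambda-e^2}=1+\frac kn.$$
Hence $\ln W(0)\le\lambda k+k=kC_k$. ∎

The next lemma takes the place of the Pythagorean inequality.

**Lemma 2** *Let $F\not\equiv\infty$ be a penalty, and let $F'(\mathbf p)=F(\mathbf p)+\phi(\mathbf p\cdot\mathbf x)$, where $\phi:[0,1]\to[0,\infty]$ is convex and lower semicontinuous. If $\mathbf s\sim\mu_F$ and $q=\mathbf p_F(\mathbf s)\cdot\mathbf x$, then*
$$\frac{W(F')}{W(F)}\le\mathbb E\exp\Big(-k\min_m\big[\phi(m)+d(m\|q)\big]\Big).$$

**Proof**: Fix $\mathbf s$, omit it from the notation, and let $\mathbf q=\mathbf p_F(\mathbf s)$. The function $f+kH$ is convex. Indeed, apart from $kF$, it is a sum of functions of single coordinates with second derivatives $k^2-k^2/(1+kp_i)\ge0$.

For $\mathbf r=(1-\theta)\mathbf q+\theta\mathbf p$ with $0<\theta<1$, it follows that
$$f(\mathbf q)\le f(\mathbf r)\le(1-\theta)f(\mathbf q)+\theta f(\mathbf p)-k\big[H(\mathbf r)-(1-\theta)H(\mathbf q)-\theta H(\mathbf p)\big].$$
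The bracket equals $(1-\theta)D(\mathbf q\|\mathbf r)+\theta D(\mathbf p\|\mathbf r)$. Thus $f(\mathbf p)\ge f(\mathbf q)+kD(\mathbf p\|\mathbf r)$, and letting $\theta\to0$ gives
$$f(\mathbf p)\ge V_F(\mathbf s)+kD(\mathbf p\|\mathbf q)\ge V_F(\mathbf s)+k\,d(\mathbf p\cdot\mathbf x\|q).$$
Add $k\phi(\mathbf p\cdot\mathbf x)$, minimize over $\mathbf p$, exponentiate and integrate. ∎

## 3 Maximum Entropy with Soft Margins

The algorithm SME ("smoothed maximum entropy") has parameters $k,\eta>0$ and starts with $F_1=0$. On trial $t$, it

- forms $F_t^y=F_t+2\eta\gamma\,\ell(\cdot\,;\mathbf x_t,y)$ and $\rho_y=W(F_t^y)/W(F_t)\in(0,1]$ for $y=0,1$,
- predicts a label $y$ with the larger $\rho_y$, and
- sets $F_{t+1}=F_t^{y_t}$.

Its *randomized version* puts $\Delta_y=-\ln\rho_y$ and predicts $y$ with probability $\Delta_{1-y}/(\Delta_0+\Delta_1)$.

Our main theorem bounds the mistakes of both versions. Section 6 implements them in polynomial time.

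**Theorem 3** *Let $K\ge0$, $\Lambda=\ln(e+4n\gamma^2)$ and $A=\Lambda+\ln\Lambda+8$. With $k$ and $\eta$ chosen as functions of $n,\gamma,K$, SME makes at most $T_A$ mistakes on any $K$-separable sequence. Its randomized version makes at most $T_A/2$ mistakes in expectation.*

**Proof**: We first show that, for any parameters and on every trial,
$$\frac{\rho_0+\rho_1}2\le e^{-k\kappa},\qquad\kappa=2\eta\gamma-\ln\cosh\eta-2k\eta^2\gamma^2,\tag5$$
and that the last term of $\kappa$ may be omitted when $k=1$.

With $q$ as in Lemma 2, put $v=(2q-1)\tanh\eta$ and $c=(e^{-2\eta\gamma}\cosh\eta)^k$. The function $\phi$ for the label $y$ is nonnegative, and is at least $2\eta\gamma-\eta(2y-1)(2m-1)$. So Lemma 2 and (1) give
$$\rho_1\le\mathbb E\min\{1,c(1+v)^k\},\qquad\rho_0\le\mathbb E\min\{1,c(1-v)^k\}.\tag6$$
If $k=1$, the two integrands sum to at most $2c$. In general, let $a=2k\eta\gamma$, so that $1\le ce^a$. The sum is then at most
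$$c\big(e^{\min\{a,k|v|\}}+e^{-k|v|}\big)\le2c\cosh a\le2ce^{a^2/2}.$$
This proves (5).

Next we choose the parameters. Let $T=T_A$, let $u$ be as in (2), and set $\tanh\eta=2u$. Since $\gamma T=\gamma K+uT$,
$$T(2\eta\gamma-\ln\cosh\eta)=2\eta\gamma K+A.\tag7$$
If $\gamma>1/4$, take $k=1$ and omit the last term of $\kappa$. Otherwise take $k=1/(16\gamma^2\Lambda)$. In that case $\eta\le2.2u$, so $\eta^2\le4\delta(u)$ and
$$2k\eta^2\gamma^2T\le A/(2\Lambda)\le4.5.$$
In both cases $C_k\le\Lambda+\ln\Lambda+2+\ln4$. Therefore
$$\kappa T\ge C_k+2\eta\gamma K+1/10.\tag8$$

By Lemma 1, the total decrease of $\ln W(F_t)$ is at most $k(C_k+2\eta\gamma K)\le k\kappa T$. The decrease on trial $t$ is $\Delta_{y_t}\ge0$. By (5), it is at least $k\kappa$ whenever SME errs, which proves the first claim.

Inequality (5) also gives $\sqrt{\rho_0\rho_1}\le e^{-k\kappa}$, that is, $\Delta_0+\Delta_1\ge2k\kappa$. So the randomized version errs with probability at most $\Delta_{y_t}/(2k\kappa)$. Summing over $t$ proves the second claim. ∎

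Advance knowledge of $K$ and $\gamma$ can be avoided. We make no claim about the running time of this variant.

**Theorem 4** *There is a deterministic algorithm, given only $n$, with the following property. Whenever it has made $M\ge1$ mistakes, for every $\gamma\in\{1/4,1/6,1/8,\dots\}$ and every $K$ such that the sequence so far is $K$-separable at margin $\gamma$,*
$$M\le K+\sqrt{M\Big(\frac A{2\gamma^2}+8\Lambda\ln\frac M\gamma\Big)},$$
*where $A$ and $\Lambda$ are as in Theorem 3.*

**Proof**: For integers $i\ge2$ and $m\ge1$, keep a copy of SME that is updated only on mistakes of the combined algorithm. Give it weight $w=1/(i(i+1)m(m+1))$ and parameters
$$\gamma=\frac1{2i},\qquad k=\frac1{4\gamma^2\Lambda},\qquad\eta=\sqrt{\frac{2Q}{m(1+1/\Lambda)}},\qquad\text{where }Q=C_k+\frac{\ln(1/w)}k.$$
Let $\Psi$ be the sum over the copies of $we^{k\kappa M}W(F)/W(0)$, with $\kappa$ as displayed in (5). By (5), for at least one label an update would not increase $\Psi$. Predict the opposite label. Then $\Psi\le1$ always.

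For the copy with $m=M$, Lemma 1 gives $\kappa M\le Q+2\eta\gamma K$. Since $\kappa\ge2\eta\gamma-(1+1/\Lambda)\eta^2/2$,
$$2\gamma(M-K)\le\sqrt{2M(1+1/\Lambda)Q}.$$
Finally, use $(1+1/\Lambda)C_k\le A$ and $1/w\le(M/\gamma)^2$. ∎

## 4 Lower Bounds

In this section, $L=\ln(n\gamma^2)$ is assumed to exceed a sufficiently large constant. We first construct examples on which every labeling is realized with a prescribed margin.

We use the $\varepsilon$-net theorem [4] in the following form. For any distribution on $\mathbb R^N$ and $\varepsilon\le1/2$, some $O((N/\varepsilon)\ln(1/\varepsilon))$ points of its support meet every halfspace of probability at least $\varepsilon$.

**Lemma 5** *Suppose that $0<u<1/2$, that $\lambda=\ln(nu^2)$ is sufficiently large, and that $N\delta(u)\le\lambda-7\ln\lambda$. Then there are $N$ points of $\{0,1\}^n$ such that, for each labeling, some $\mathbf p$ has margin exactly $u$ on all of them.*

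**Proof**: We may take $N$ as large as allowed, so $u^2N=\Theta(\lambda)$. Let $\mathbf z$ be uniform on $\{-1,1\}^N$. We claim that, for all $\mathbf v\in\mathbb R^N$,
$$\Pr(\mathbf v\cdot\mathbf z\ge2u\|\mathbf v\|_1)\ge\lambda^{-4}e^{-N\delta(u)}\ge\lambda^3e^{-\lambda}.\tag9$$

By symmetry, assume $\mathbf v\ge0$. Condition on $\mathbf z$ having $j=aN$ positive entries, where $a\ge1/2+u$. This event has probability at least $e^{-N\delta(a-1/2)}/\sqrt{2N}$ [7, Lemma 17.5.1].

The conditional mean of $\mathbf v\cdot\mathbf z$ is at least $2u\|\mathbf v\|_1$. The deviation from it is $2Y$, where $Y$ is the sum of $j$ entries drawn without replacement from the vector $\mathbf c$ obtained by centering $\mathbf v$. We have $\mathbb EY^2\ge a(1-a)\|\mathbf c\|^2$. Sampling with replacement can only increase the expectation of a convex function of $Y$ [13, Theorem 4], so $\mathbb EY^4\le4\|\mathbf c\|^4$. Hölder's inequality and $\mathbb EY=0$ give
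$$(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4\le4\Pr(Y\ge0)\,\mathbb EY^2\,\mathbb EY^4.$$
Hence $\Pr(Y\ge0)\ge(1-a)^2/64$. If $j=N$ or $\mathbf c=0$, this probability is 1.

Suppose $u\le1/4$. There are at least $1/(2u)$ integers $j$ with $0\le j-(1/2+u)N\le1/u$. Each has $a-1/2\le3u/2\le3/8$. Since $\delta'\le8u$ on $[0,3u/2]$, each also has $N\delta(a-1/2)\le N\delta(u)+8$. Summing over them gives probability $\Omega(\lambda^{-1/2}e^{-N\delta(u)})$.

Suppose $u>1/4$, so that $N=O(\lambda)$, and use only $j=\lceil(1/2+u)N\rceil$. By convexity,
$$N\big(\delta(a-1/2)-\delta(u)\big)\le N\big(\delta(1/2)-\delta(1/2-1/N)\big)\le\ln(eN).$$
As $\Pr(Y\ge0)\ge1/(64N^2)$, we get probability $\Omega(\lambda^{-7/2}e^{-N\delta(u)})$. This proves (9).

By the $\varepsilon$-net theorem, $O(Ne^\lambda/\lambda^2)=O(n/\lambda)$ sign vectors meet all the halfspaces in (9). Pad them to $n$ vectors $\mathbf z_1,\dots,\mathbf z_n$. Comparing support functions shows that their convex hull contains $[-2u,2u]^N$. Set $x_{t,i}=(1+z_{i,t})/2$. Given a labeling, choose $\mathbf p$ so that $\sum_ip_i\mathbf z_i$ is the corresponding vertex of this cube. ∎

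**Theorem 6** *For every $K\ge0$ and every randomized algorithm, some $K$-separable sequence forces at least*
$$\tfrac12\Big(K+\Big(1-O\Big(\frac{\ln L}L\Big)\Big)R_L\Big)$$
*expected mistakes. Every deterministic algorithm can be forced to make $\lfloor T_{A_0}\rfloor$ mistakes, where $A_0=L-7\ln L-2\ln(1+4\gamma^2K)$, provided $A_0\ge1$.*

**Proof**: We begin with the deterministic claim. Let $T$ and $u$ solve (2) for $A_0$. By (3), $T-K\ge1/(4\gamma^2)$, so $u\ge\gamma/(1+4\gamma^2K)$. Lemma 5 therefore supplies $\lfloor T\rfloor$ points at margin $u$. Under any labeling of them, some vote has hinge loss at most $T(1-u/\gamma)=K$. So the adversary can contradict every prediction.

For the randomized claim, let $T$ and $u$ solve (2) for $A_1=L-11\ln L$. By (3), it is enough to force $\frac12\big(K-1+(1-O(1/L))R_{A_1}\big)$ expected mistakes. We use independent fair labels. If $u\ge\gamma/L^2$, Lemma 5 again supplies $\lfloor T\rfloor$ points, and presenting each once forces $\lfloor T\rfloor/2$ expected mistakes.

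Now suppose $u<\gamma/L^2$. Then $K\ge(1-L^{-2})T$ and $T\ge A_1L^4/(4\gamma^2)$. Apply Lemma 5 at margin $w=\gamma/L$ to get $N+1=\lfloor A_1/\delta(w)\rfloor$ points. We have
$$N=\Omega(L^3),\qquad K/N=\Omega(L^2),\qquad w^2N=(1-O(L^{-2}))A_1/2.$$
Let $j=\lfloor\sqrt{(1-1/L)K/N}\rfloor$, so $j=\Omega(L)$.

Present each of the first $N$ points repeatedly, until one label has occurred on it $j$ more times than the other. Then call the point *finished* and move on. After that, keep presenting the last point. Let $J_t$ be the number of points finished by time $t$. A vote with margin exactly $w$ for the majority label of every point has hinge loss at most
$$Q_t=t-(w/\gamma)jJ_t.$$
Stop at the first time $\tau$ with $Q_\tau>K-1$. Since $Q_t$ rises by at most 1 per trial, the sequence is $K$-separable. The time $\tau$ is a bounded stopping time for the labels, so every algorithm makes $\mathbb E\tau/2$ mistakes in expectation.

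The time needed to finish a point is the exit time of a simple random walk from $(-j,j)$. It has mean $j^2$ and variance at most $j^4$. By Chebyshev's inequality, all $N$ points are finished by time $K-1$, except with probability $O(L^2/N)=O(1/L)$. Since $\tau>K-1+(w/\gamma)jJ_\tau$,
$$\mathbb E\tau\ge K-1+(1-O(1/L))\frac{\sqrt{KA_1/2}}\gamma.$$
On the other hand, $R_{A_1}=Tu/\gamma\le\sqrt{TA_1/2}/\gamma$ and $T\le K/(1-L^{-2})$. This gives the required bound on average over the sequences, and hence for one of them. ∎

Theorems 3 and 6, together with (3), determine the value of the game.

**Corollary 7** *Uniformly in $K\ge0$ and $\gamma$, the minimax expected number of mistakes on $K$-separable sequences is*
$$\tfrac12\Big(K+\Big(1\pm O\Big(\frac{\ln L}L\Big)\Big)R_L\Big).$$
*If $L\to\infty$ and $\ln(1+\gamma^2K)=o(L)$, the minimax number for deterministic algorithms is $K+(1+o(1))R_L$.*

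The second statement needs some restriction on $K$. Consider the algorithm that flips its prediction on $\mathbf x$ after each mistake on $\mathbf x$. It makes at most $K+2^n$ mistakes, because two oppositely labeled copies of a point have total hinge loss at least 2.

## 5 Maximum Entropy with Hard Margins

For separable data, the term $\ln\Lambda$ can be removed. We prove this for arbitrary thresholds and class-sensitive margins, the setting of [16, Theorem 6], whose bound has $\ln n$ in place of the numerator below.

**Theorem 8** *Let $0\le\alpha<b<\beta\le1$ and $\nu=\big(\sqrt{\beta(1-\alpha)}-\sqrt{\alpha(1-\beta)}\big)^2$. Suppose some $\mathbf p^*$ has $\mathbf p^*\cdot\mathbf x_t\ge\beta$ whenever $y_t=1$, and $\mathbf p^*\cdot\mathbf x_t\le\alpha$ whenever $y_t=0$. Then a deterministic algorithm makes at most*
$$\frac{2+\ln(e+n\nu)}{\min\{d(\alpha\|b),\,d(\beta\|b)\}}$$
*mistakes.*

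**Proof**: Run SME with $k=1/\nu$, charging penalty 0 for a satisfied constraint and $\infty$ for a violated one.

Write $m(w)=(1-w)\alpha+w\beta$, and define $w_0$ by $m(w_0)=b$. We need the following strong data processing inequality (compare [8]):
$$d(m(w)\|b)\le\nu\,d(w\|w_0).$$
Both sides vanish to first order at $w_0$. Their second derivatives are $(\beta-\alpha)^2/(m(1-m))$ and $\nu/(w(1-w))$. These are correctly ordered because, by Cauchy–Schwarz,
$$m(1-m)\ge w(1-w)\big(\sqrt{\beta(1-\alpha)}+\sqrt{\alpha(1-\beta)}\big)^2=w(1-w)(\beta-\alpha)^2/\nu.$$

For $0<q<1$, the function $h(m)=d(m\|b)-d(m\|q)$ is affine, and $kh(m(w))\le d(w\|w_0)$. So (1) gives
$$(1-w_0)e^{kh(\alpha)}+w_0e^{kh(\beta)}\le1,$$
and this extends to $q\in\{0,1\}$ by continuity.

For $q\in[\alpha,\beta]$, the integrands of Lemma 2 for the two labels are $e^{-kd(\alpha\|q)}$ and $e^{-kd(\beta\|q)}$. For other $q$, they are at most their values at the nearer endpoint. Thus
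$$(1-w_0)e^{kd(\alpha\|b)}\rho_0+w_0e^{kd(\beta\|b)}\rho_1\le1.$$
Each mistake therefore lowers $\ln W$ by at least $k\min\{d(\alpha\|b),d(\beta\|b)\}$. By Lemma 1, $\ln W$ stays between 0 and $kC_k$. ∎

For margin $\gamma$ at threshold $1/2$ we have $\nu=4\gamma^2$, and the bound is $(2+\ln(e+4n\gamma^2))/\delta(\gamma)$. This is below $\frac{\ln n}{2\gamma^2}$ whenever $\gamma\le1/6$ and $n\ge120$.

## 6 Polynomial-time algorithms

We count arithmetic operations, and use the following consequence of [1, 17]. Suppose $V$ is convex and $S$-Lipschitz on a cube of side $S$ in $\mathbb R^n$, and can be evaluated to any desired precision. Then the density proportional to $e^{-V}$ on the cube can be sampled to within variation distance $\varepsilon$, using a number of evaluations and operations polynomial in $n$, $S$ and $1/\varepsilon$.

**Proposition 9** *For $0<\zeta<1$, both algorithms of Theorem 3 have Monte Carlo implementations whose time on trial $t$ is polynomial in $n$, $t$, $K$, $1/\gamma$, $\ln\frac1{1-2\gamma}$ and $\ln\frac1\zeta$. With probability at least $1-\zeta$, the first makes at most $T_A$ mistakes, even if each label is chosen after its prediction. The second makes at most $T_A/2+\zeta$ mistakes in expectation.*

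**Proof**: Computing $V_F(\mathbf s)$ and $\mathbf p_F(\mathbf s)$ means minimizing an explicit strongly convex function over the simplex. The ellipsoid method does this to the required precision in polynomial time. The gradient of $V_F$ is $\mathbf s-k\mathbf p_F(\mathbf s)$, which has norm at most $\|\mathbf s\|+k$.

Integrating $e^{-f(\mathbf p,\mathbf s)}$ with $F=0$ shows that $\sum_ig(kp_i)\le\ln W(0)\le kC_k$. Together with $W(F)\ge e^{-k\min F}$, this bounds the density of $\mu_F$ by
$$\exp\big(kC_k-(\|\mathbf s\|-k)_+^2/2\big).$$
So all but $\varepsilon$ of its mass lies in a cube of polynomial size, and $\mu_F$ can be sampled.

The ratio $\rho_y$ is the mean of $e^{V_F-V_{F^y}}\in[0,1]$ under $\mu_F$. Put $\varepsilon=k/(20T_A)$. By Hoeffding's inequality, polynomially many samples yield estimates satisfying
$$\rho_y\le\hat\rho_y\le\min\{1,\rho_y+\varepsilon\}\qquad(y=0,1),$$
except with probability $\zeta/(2t^2)$. Predict using these estimates, and arbitrarily if the rule is undefined.

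Since $k\kappa\le k\delta(\gamma)\le\ln2$, correct estimates satisfy (5) with $\kappa-1/(10T_A)$ in place of $\kappa$. Inequality (8) absorbs this change. Also, $-\ln\hat\rho_y$ is nonnegative and at most the true decrease $\Delta_y$. So the counting in Theorem 3 applies to all trials with correct estimates. The penalties do not depend on the estimates, and the expected number of other trials is at most $\zeta$. ∎

Unlike the algorithm of [16], SME does not predict with a single weighted vote. This can be restored at a cost of lower order, by voting with
$$\bar{\mathbf p}_t=\mathbb E_{\mathbf s\sim\mu_{F_t}}\,\mathbf p_{F_t}(\mathbf s).$$
The proof uses an analogue of Grünbaum's inequality [12].

**Theorem 10** *Suppose $\gamma\le1/4$ and $\Lambda$ is sufficiently large. For suitable $k$ and $\eta$, the rule that predicts 1 exactly when $\bar{\mathbf p}_t\cdot\mathbf x_t\ge1/2$ makes at most $T_{A'}$ mistakes on $K$-separable sequences, where $A'=\Lambda+O(\sqrt\Lambda\ln\Lambda)$. With probability $1-\zeta$, the same holds for approximations to $\bar{\mathbf p}_t$ computed in polynomial time.*

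**Proof**: Choose $k,u,\eta$ and $c$ as in the proof of Theorem 3, with $A'$ in place of $A$. Set
$$\varepsilon=-\ln c,\qquad\theta=2k\tanh\eta,\qquad\sigma=k^{-1/2}=4\gamma\sqrt\Lambda.$$
Since $2u\le\eta\le2.2u\le2.2\gamma$, we have $\varepsilon=\Theta(ku\gamma)=O(1/\Lambda)$ and $\varepsilon/\theta=\Theta(\gamma)$. We allow an $\ell_1$ error of $\varepsilon^2/\theta$ in $\bar{\mathbf p}_t$, which the sampling in Proposition 9 achieves.

Consider a mistake with $y_t=1$; for $y_t=0$, complement $\mathbf x_t$. Let $q$ be as in Lemma 2, so that $\mathbb Eq\le1/2+\varepsilon^2/\theta$. Put $b_0=1/2+\varepsilon/\theta$ and $X=(b_0-q)_+$. Then $\theta\,\mathbb EX\ge\varepsilon-\varepsilon^2$, and (6) gives $\rho_1\le\mathbb Ee^{-\theta X}$. We claim that
$$\mathbb Ee^{-\theta X}\le1-\varepsilon+O(\varepsilon^2\sqrt\Lambda\ln\Lambda).\tag{10}$$

Note that $\theta\sigma=\Theta(\varepsilon\sqrt\Lambda)$ is at most 1. If $\Pr(X\ge\sigma)\ge1/10$, the left side of (10) is at most $1-\theta\sigma/20\le1-\varepsilon$. So assume $\Pr(X\ge\sigma)<1/10$.

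Let $Z(b)$ be the factor by which $W(F_t)$ is multiplied when the hard constraint $\mathbf p\cdot\mathbf x_t\le b$ is added. The constraint leaves $V_{F_t}(\mathbf s)$ unchanged when $q\le b$. With Lemma 2, this gives
$$\Pr(q\le b)\le Z(b)\le\mathbb Ee^{-2k(q-b)_+^2}.$$
The constrained minimum of $f$ is jointly convex in $(\mathbf s,b)$. Marginals of log-concave functions are log-concave [24], so $Z$ is log-concave, as well as nondecreasing.

The lower bound on $Z$ implies $\Pr(Z(q)\le a)\le a$ for $a\in[0,1]$. By Jensen's inequality,
$$\ln Z(b_0)\ge\ln Z(\mathbb Eq)\ge\mathbb E\ln Z(q)\ge-1.$$
The upper bound gives $Z(b_0-3\sigma)\le1/10+e^{-8}\le e^{-2}$. Log-concavity now yields
$$\Pr(X\ge3\sigma a)\le Z(b_0-3\sigma a)\le e^{-a}\qquad(a\ge1).$$
With $U=6\sigma\ln\Lambda$, it follows that $\mathbb EX^2\le U\,\mathbb EX+O(\gamma^2)$. Therefore
$$\mathbb Ee^{-\theta X}\le1-(1-\theta U/2)\,\theta\,\mathbb EX+O(\varepsilon^2).$$
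Since $\theta U=O(\varepsilon\sqrt\Lambda\ln\Lambda)$ is less than 1, this proves (10).

Finally, $\varepsilon^2=O(k\delta(u)/\Lambda)$. So each mistake lowers $\ln W$ by at least $k\kappa'$, where
$$\kappa'=2\eta\gamma-\ln\cosh\eta-O\big(\delta(u)\ln\Lambda/\sqrt\Lambda\big).$$
By (7), $\kappa'T_{A'}\ge2\eta\gamma K+A'\big(1-O(\ln\Lambda/\sqrt\Lambda)\big)$. This is at least $2\eta\gamma K+C_k$ when the constant in $A'$ is large enough. Lemma 1 completes the proof. ∎
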